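# Nearly Instance-Optimal Hierarchies for Differentially Private Histograms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which differentially private histogram method is most accurate depends on the queries, on the dimension, and on the private data itself. In this paper, we show that one hierarchical method is close to the best on every dataset. The method learns its hierarchy from the data, satisfies pure $\epsilon$-differential privacy, and runs in time polynomial in the numbers of bins, queries and records. We compare it with the minimax error of a mechanism that is told the number of records and the set of nonempty bins. For every workload of bounded linear queries and every $\epsilon\le1$, its error is at most a polylogarithmic factor times the sum of this benchmark and the error of a single noisy count. One release achieves this for the root mean squared error, the maximum error, and all $\ell_p$ errors in between, and it includes valid error bars of the same order. Finally, we consider range queries in $d$ dimensions. When the records lie on an unknown affine subspace of fixed dimension, the maximum error is polynomial in $d$ and polylogarithmic in the number of records, whereas every data-independent method has maximum error exponential in $d$.

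## 1. INTRODUCTION

A private histogram should give accurate answers to many queries at once. The flat method adds independent noise to every bin. Hierarchical methods [18] also measure larger regions, so that a query can be assembled from a few noisy counts.

Qardaji, Yang and Li [30] studied how to choose a hierarchy and when to use one. In one dimension, a well-chosen branching factor with constrained inference outperformed the alternatives they considered. In three or more dimensions, their hierarchies rarely improved on the flat method. They explained this by the *border* of a query, which must be answered from the leaves and which takes up more of the query as the dimension grows.

That analysis counts the bins in the border. In high dimensions, however, most bins are usually empty, and the records may have far more structure than the domain. Many methods try to exploit such structure [14, 21, 33]. A systematic evaluation found that their ranking changes with the dataset, and that they typically provide no publishable error bounds [17]. The general optimality theory [26, 27, 28] does not settle the matter, because it measures a mechanism on the worst dataset of a given size.

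In this paper, we ask whether one efficient method can be nearly best for every workload *and every dataset*. We show that it can. Let $N$ be the number of bins, $M$ a public bound on the number of records, and $Q$ a workload of linear queries with coefficients in $[-1,1]$. Let $\epsilon\le1$, let $\beta$ be a failure probability, and put $\ell=\ln(M|Q|/\beta)$.

Our contributions are as follows. First, we give an $\epsilon$-differentially private method $\mathbf{H^a}$ that learns a hierarchy of weighted counts in time polynomial in $N$, $|Q|$ and $M$. It publishes a nonnegative histogram and an error bar for each query. With probability $1-\beta$ all the bars are valid, and for all $p\in[2,\infty]$ both the bars and the errors have normalized $\ell_p$ norm
$$O\big(\ell^{6}(\ell+\log N)\big)\cdot\big(\mathsf{opt}_p(x)+1/\epsilon\big).$$
Here $\mathsf{opt}_p(x)$ is the minimax error of a mechanism that knows the size and the nonempty bins of the dataset $x$. That mechanism may take unlimited time and need only satisfy approximate privacy. For constant $\epsilon$, the guarantee also holds against a mechanism that knows $x$ and has to be accurate only on its subsets. We show that a factor $\log N$ is unavoidable.

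Second, we revisit the effect of dimensionality. Suppose that each of $d$ attributes has $n$ bins, and that the records lie on an unknown affine subspace of fixed dimension $k$. Then $\mathbf{H^a}$ answers all range queries with error $(d\log M)^{k}\cdot\mathrm{poly}(d,\log n,\log (M/\beta))/\epsilon$, without being told that any such structure exists.

The rest of the paper proceeds as follows. Section 2 defines the problem, and Section 3 constructs and analyzes the method. Section 4 compares it with all other private mechanisms, and Section 5 treats high-dimensional range queries. Section 6 discusses related work, and Section 7 concludes.

## 2. PROBLEM DEFINITION

### 2.1 Differential Privacy

A dataset is a histogram $x\in\mathbb Z_{\ge0}^N$ with $|x|=\sum_v x_v$ records. Its set of nonempty bins is $\mathrm{supp}(x)$. Two datasets are neighbors if one is obtained from the other by adding a record.

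**DEFINITION 1** ([7]). *A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(x)\in E]\le e^\epsilon\Pr[\mathcal A(x')\in E]+\delta$ for all neighbors $x,x'$ and all events $E$. It is $\epsilon$-DP if this holds with $\delta=0$.*

Privacy budgets add under adaptive composition, and post-processing is free. We also use the standard accuracy bound for the exponential mechanism.

**FACT 1** ([25]). *Draw one of $m$ options with probability proportional to $\exp(\eta\cdot\mathrm{score})$. Its score is within $\tau$ of the largest score, except with probability at most $me^{-\eta\tau}$.*

### 2.2 Error and Benchmarks

For a function $f$ on the bins and a vector $\mu\in\mathbb R^N$, we write $f(\mu)=\sum_v f(v)\mu_v$ and $f^2(\mu)=\sum_v f(v)^2\mu_v$. A workload $Q$ is a finite nonempty set of functions $q:[N]\to[-1,1]$. Counting queries, including range queries, take values in $\{0,1\}$.

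For an error vector $e\in\mathbb R^Q$, let $\|e\|_p=(\frac1{|Q|}\sum_q|e_q|^p)^{1/p}$. Thus $\|e\|_2^2$ is the mean squared error studied in [30], and $\|e\|_\infty$ is the maximum error.

A mechanism that always outputs the answers for one fixed dataset has no error on that dataset. A meaningful benchmark must therefore require accuracy on some related datasets as well.

**DEFINITION 2.** *Let*
$$\mathsf{opt}_p(x)=\inf_{\mathcal A}\ \max_{y:\ \mathrm{supp}(y)\subseteq\mathrm{supp}(x),\ |y|\le|x|}\ \mathbb E\,\big\|\mathcal A(y)-(q(y))_{q\in Q}\big\|_p ,$$
*where $\mathcal A$ ranges over all $(\epsilon,\epsilon/20)$-DP mechanisms. Define $\mathsf{sub}_p(x)$ in the same way, with the maximum taken only over the sub-datasets $y\le x$.*

The mechanism in the infimum may be designed for the particular $x$, $Q$ and $p$.

We reach these benchmarks through the spectral bound of [28], restricted to the nonempty bins. For a nonempty $P\subseteq Q$, give $\mathbb R^P$ the inner product $\langle a,a'\rangle=\frac1{|P|}\sum_{q\in P}a(q)a'(q)$, with norm $\|\cdot\|$. Each bin $v$ has a column $a_v=(q(v))_{q\in P}$, and $\|a_v\|\le1$. For a nonempty set $T$ of bins, let $\sigma(P,T)$ be the minimum of $\|\sum_{v\in T}t_va_v\|$ subject to $\sum_v t_v^2=1$.

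**DEFINITION 3.** *Let $\Gamma(P,x)$ be the maximum of $1$ and of the numbers $\sqrt{|T|}\,\sigma(P,T)$ over $T\subseteq\mathrm{supp}(x)$ with $1\le|T|\le\epsilon|x|$. Let*
$$\Gamma_p(x)=\max_{\emptyset\ne P\subseteq Q}\ (|P|/|Q|)^{1/p}\,\Gamma(P,x).$$

Our method never computes these quantities.

Throughout, $N,M\ge2$, $0<\epsilon\le1$ and $0<\beta\le1/2$. The assumption $|x|\le M$ is needed for accuracy but not for privacy. We set
$$\ell=\ln\frac{M|Q|}{\beta},\qquad L=\ell+\ln N,\qquad h=\lfloor\log_2M\rfloor+1,\qquad R=\lfloor\log_2|Q|\rfloor+1,$$
and $\epsilon_0=\epsilon/(3R)$, $\beta_0=\beta/(3R)$. Each of $h$, $R$ and $\ln(1/\beta_0)$ is $O(\ell)$. Hidden constants are absolute. For running times, the workload is an explicit rational matrix, and we assume exact real arithmetic, elementary functions, and sampling from standard distributions.

## 3. THE ADAPTIVE HIERARCHY

In an ordinary hierarchy, a record contributes to one node on each level. We allow a node to be a weighted count $\phi(x)$, and require that $\sum_\phi\phi(v)^2\le1$ on each level, for every bin $v$. Each query is written as a combination of nodes plus a remainder, which plays the role of the border. We learn nodes that make the remainder small *on the records*. We then answer the remainder with an error governed by its size on the records.

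### 3.1 Building the Levels

We need the restricted invertibility theorem of Bourgain and Tzafriri, in the following form.

**FACT 2** (Spielman and Srivastava [31]). *Let $B\neq0$ be a matrix with $m$ columns. For every positive integer $k\le\|B\|_F^2/(4\|B\|_{\mathrm{op}}^2)$, some $k$ columns of $B$ are linearly independent and have squared least singular value at least $\|B\|_F^2/(4m)$.*

**PROPOSITION 3.** *Let $b_1,\dots,b_m$ have norms in $[r/2,r]$, and suppose that $\sum_j\langle b_i,b_j\rangle^2\le Sr^4$ for every $i$. Then there is a linearly independent set $T$ of $\max\{1,\lfloor m/(256S)\rfloor\}$ of these vectors whose least singular value $\sigma$ satisfies*
$$|T|\sigma^2\ge2^{-14}\,mr^2/S.$$

**PROOF.** If $m<256S$, any single vector suffices. Otherwise, let $B$ be the matrix with columns $b_i$. Its squared singular values have sum at least $mr^2/4$, and their squares have sum at most $mSr^4$. Those exceeding $8Sr^2$ therefore sum to at most $mr^2/8$.

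Project away the corresponding left singular vectors. The resulting matrix $B'$ has $\|B'\|_F^2\ge mr^2/8$ and $\|B'\|_{\mathrm{op}}^2\le8Sr^2$. Fact 2 gives $\lfloor m/(256S)\rfloor\ge m/(512S)$ columns of $B'$ with $\sigma^2\ge r^2/32$. Undoing the projection cannot decrease $\sigma$. □

Thus, when $\Gamma$ is small, some record is correlated with many others. Algorithm 1 repeatedly finds such a direction and makes it a node. It uses $\theta=\epsilon_0/(2h)$ and $\tau=\ln(7N^2h/\beta_0)$.

> **Algorithm 1: Build$(x,P)$**
>
> Set $X=[N]$ and $b_v=a_v$ for every bin $v$. For $j=0,\dots,h-1$:
>
> 1. Put $r=2^{-j}$. Form a fresh sample $z$ by keeping each record of $x$ independently with probability $\theta$.
> 2. Let $U=\{v\in X:\|b_v\|>r/2\}$. For $w\in U$, put $u_w=b_w/\|b_w\|$ and $\mathrm{score}(w)=\sum_{v\in U}z_v\langle u_w,b_v\rangle^2/r^2$. Add an option *stop* with score $2\tau$. Draw an option with probability proportional to $\exp(\mathrm{score})$.
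> 3. If a bin $w$ is drawn, create a node $\phi$ with $\phi(v)=\langle u_w,b_v\rangle/r$ on $X$ and $\phi(v)=0$ elsewhere. Give it the coefficient vector $c=ru_w$. Replace every $b_v$ by $b_v-\phi(v)c$, and return to Step 2.
> 4. If *stop* is drawn, put $U_j=U$, remove $U_j$ from $X$, and go to the next level.
>
> Output the nodes $\phi_i$, the coefficient vectors $c_i$, and the remainders $b_v$.

**PROPOSITION 4.** *Build is $\epsilon_0$-DP and creates at most $N$ nodes. For every $q\in P$ and every bin $v$,*
$$q(v)=\sum_ic_i(q)\phi_i(v)+b_v(q),\qquad \sum_i\phi_i(v)^2\le h.\tag{1}$$
*If $|x|\le M$, then with probability at least $1-\beta_0$, writing $\Gamma=\Gamma(P,x)$,*
$$\sum_i\|c_i\|^2=O(h^2\Gamma^2),\qquad \sum_vx_v\|b_v\|^2=O(h^3L\,\Gamma^2/\epsilon_0).\tag{2}$$

**PROOF.** *Structure.* Step 3 applies one orthogonal projection to all $b_v$ with $v\in X$. These vectors are therefore always the images of the $a_v$ under a common linear map of norm at most 1. The step sets $b_w$ to zero, so it occurs at most $N$ times.

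On level $j$, every $v\in X$ has $\|b_v\|\le r$, and a new node reduces $\|b_v\|^2$ by $r^2\phi(v)^2$. Hence $\sum_\phi\phi(v)^2\le1$ on each level. Together with the update rule, this proves (1).

*Privacy.* Fix the earlier levels and a sequence $y$ of draws on the current level. These determine all the sets $U$ and vectors $b_v$. Let $p_z(y)$ be the probability of $y$ given the sample $z$.

Adding a record in bin $v$ to $z$ decreases no score, and hence no normalizing constant. It raises the scores of the drawn options by at most $\sum_\phi\phi(v)^2\le1$ in total. So $0\le p_{z+e_v}(y)\le e\,p_z(y)$.

A record added to $x$ enters the sample with probability $\theta$. It therefore multiplies the probability of $y$ by a factor in $[1-\theta,\,1+(e-1)\theta]\subseteq[e^{-2\theta},e^{2\theta}]$. The $h$ levels together cost $2\theta h=\epsilon_0$.

*Good events.* Condition on the earlier levels. We require three events on the current level.

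- (i) Every drawn option has score within $\tau$ of the largest.
- (ii) $|z|\le2\theta|x|+\tau$.
- (iii) For every $k\ge0$, every set $U$ that can result from drawing $k$ bins satisfies $z(U)\ge\theta x(U)/2-(k+1)\tau$. Here $x(U)$ and $z(U)$ count the records in $U$.

By Fact 1, (i) fails with probability at most $(N+1)^2e^{-\tau}$. Since $\mathbb E\,e^{|z|}\le e^{2\theta|x|}$, (ii) fails with probability at most $e^{-\tau}$. For a fixed $U$ we have $\mathbb E\,e^{-z(U)}\le e^{-\theta x(U)/2}$, so (iii) fails with probability at most $\sum_kN^ke^{-(k+1)\tau}\le2e^{-\tau}$. The total over all levels is at most $7N^2he^{-\tau}=\beta_0$. Assume that all these events hold.

*The key inequality.* Consider any draw. Let $S\ge2\tau$ be the largest score, including that of *stop*, and let $m=z(U)$. We claim that
$$mr^2\le2^{14}S\,\Gamma^2.\tag{3}$$
For $m\ge1$, apply Proposition 3 to the vectors $b_v$, $v\in U$, each repeated $z_v$ times. Its hypothesis holds because all scores are at most $S$. The selected vectors are independent, so they come from a set $T\subseteq\mathrm{supp}(x)$ of distinct bins. They are images of the $a_v$ under a common contraction, so $|T|\sigma(P,T)^2\ge2^{-14}mr^2/S$.

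If $|T|=1$, the left side is at most $1\le\Gamma^2$. Otherwise, (ii) gives $2\le|T|\le m/(512\tau)\le(\epsilon|x|+1)/512$. Then $|T|\le\epsilon|x|$, and the left side is again at most $\Gamma^2$. This proves (3).

*The number of nodes.* Let $Z=\sum_{v\in U}z_v\|b_v\|^2/r^2$, so that $Z\le m\le M$. Drawing a bin reduces $Z$ by at least the score of that bin. By (i), this score is at least $S-\tau\ge S/2\ge1$. Hence $Z\ge1$ before each such draw, and by (3) the draw multiplies $Z$ by at most $1-r^2/(2^{15}\Gamma^2)$. The number $k_j$ of nodes on level $j$ thus satisfies
$$k_jr^2\le r^2+2^{15}\Gamma^2\ln M=O(h\Gamma^2).$$
Each of these nodes has $\|c\|=r$. Summing over the levels proves the first bound in (2).

*The remainder.* When *stop* is drawn, (i) gives $S\le3\tau$. By (3), $r^2z(U_j)=O(\tau\Gamma^2)$. By (iii),
$$r^2x(U_j)\le\frac{2}{\theta}\big(r^2z(U_j)+(k_j+1)r^2\tau\big)=O(h^2\tau\Gamma^2/\epsilon_0).$$
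A bin in $U_j$ ends with $\|b_v\|\le2^{-j}$. The bins that are never removed end with $\|b_v\|\le2^{-h}$, and contribute at most $M4^{-h}\le1$ in total. Summing over the levels and using $\tau=O(L)$ proves the second bound. □

### 3.2 Privacy Budget Allocation

The remaining steps make many measurements, and a given bin may matter in only a few of them. We want to charge each bin only for the squares of its own contributions, while retaining pure privacy. The next proposition does this by perturbing the procedure with small probability. It adapts ideas of Fitzsimons [10] and Zou [34], discussed in Section 6.

Put $\pi=\beta_0/(4N)$ and $K=2\ln(1/\pi)/\epsilon_0$. Then $K>1$ and $K=O(L/\epsilon_0)$.

**PROPOSITION 5.** *Each of the following procedures has an $\epsilon_0$-DP version with polynomial overhead. With probability at least $1-\beta_0/2$, over coins tossed in advance, this version runs the procedure unchanged.*

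*(a) Given public functions with $\sum_i\phi_i(v)^2\le h$ for all $v$, release every $\phi_i(x)$ with independent Gaussian noise of variance $\mathsf V=Kh/\epsilon_0$.*

*(b) Make a bounded number of draws from finite sets, choosing option $o$ with probability proportional to $\omega(o)\exp(\sum_v\alpha_v(o)x_v)$. The options, the numbers $\omega(o)>0$ and $\alpha_v(o)$, and the decision to halt are determined by the earlier draws. We assume that always $|\alpha_v(o)|\le1/(2K)$, and that $\sum_t\alpha_v(o_t)^2\le\epsilon_0/(2K)$ for every bin $v$ and every possible sequence $o_1,o_2,\dots$ of drawn options.*

**PROOF.** Draw independent integers $\zeta_{v,s}$, for $v\in[N]$ and $s\in\{+1,-1\}$, with $\Pr[\zeta_{v,s}=k]=(1-\pi)\pi^k$ for $k\ge0$. Then $\zeta=0$ with probability at least $1-2N\pi=1-\beta_0/2$. Let $\zeta'$ denote $\zeta$ with its entry $(v,s)$ increased by one.

We will define perturbed output densities $p(y\mid x,\zeta)$, equal to the original ones at $\zeta=0$, such that for all $v$ and $s$,
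$$p(y\mid x+se_v,\zeta)\le e^{\epsilon_0/2}\,p(y\mid x,\zeta)^{1-1/K}\,p(y\mid x,\zeta')^{1/K}.\tag{4}$$
The private version draws $\zeta$, keeps it secret, and releases $y$. Its density is $\bar p(y\mid x)=\mathbb E_\zeta\,p(y\mid x,\zeta)$. Increasing an entry of $\zeta$ multiplies its probability by $\pi$, so $\mathbb E_\zeta\,p(y\mid x,\zeta')\le\bar p(y\mid x)/\pi$. Averaging (4) and applying Hölder's inequality gives
$$\bar p(y\mid x+se_v)\le e^{\epsilon_0/2}\pi^{-1/K}\,\bar p(y\mid x)=e^{\epsilon_0}\,\bar p(y\mid x).$$
It remains to arrange (4).

For (a), run the procedure on the real vector with entries $x_v+K(\zeta_{v,+1}-\zeta_{v,-1})$. Let $F(t)$ be the log-density of $y$ when this vector is shifted by $tse_v$. The function $F$ is quadratic, with $F''\ge-h/\mathsf V$. Hence
$$F(1)-\Big(1-\frac1K\Big)F(0)-\frac1KF(K)\le\frac{(K-1)h}{2\mathsf V}\le\frac{\epsilon_0}{2},$$
which is (4).

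For (b), multiply the weight of each option $o$ by
$$\prod_{v,s}\exp\Big(\zeta_{v,s}\big(sK\alpha_v(o)-K^2\alpha_v(o)^2\big)\Big).$$
Fix $v$, $s$, one draw and its history, and put $\xi=sK\alpha_v(o)\in[-\frac12,\frac12]$. Replacing $x$ by $x+se_v$ multiplies the weight of $o$ by $e^{\xi/K}$. Replacing $\zeta$ by $\zeta'$ multiplies it by $e^{\xi-\xi^2}$. Since $e^{\xi-\xi^2}\le1+\xi$ on this range,
$$\Big(1-\frac1K\Big)+\frac1K\,e^{\xi-\xi^2}\le1+\frac\xi K\le e^{\xi/K}.$$
Let $Z_0,Z_1,Z_2$ be the normalizing constants for $(x,\zeta)$, $(x+se_v,\zeta)$ and $(x,\zeta')$. Multiplying by the weights and summing over the options gives
$$Z_1\ge(1-1/K)Z_0+Z_2/K\ge Z_0^{1-1/K}Z_2^{1/K}.$$
So the probability of drawing $o$ satisfies (4) with the factor $e^{\xi^2/K}=e^{K\alpha_v(o)^2}$ in place of $e^{\epsilon_0/2}$. Multiplying over the draws proves (4). □

### 3.3 Answering the Remainder

Let $\mathcal F$ be a family of at most $|Q|$ functions $f:[N]\to[-1,1]$. We want to estimate each $f(x)$ with error roughly $\sqrt{f^2(x)}$. For a count, this is the square root of the number of records counted, however many bins are involved.

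We use multiplicative weights [14, 15], and postpone a bin to a later phase once it has been used too often. Let $G$ consist of the functions $\pm f^2/2$ and $\pm2^{-j}f$, for $f\in\mathcal F$ and $0\le j\le h+2$. Put
$$B=2\ln(NM),\qquad \eta=\min\Big\{\frac1{4K},\ \sqrt{\frac{\epsilon_0}{8Kh(B+1)}}\Big\},$$
$$\tau'=\frac1\eta\ln\frac{2h(M^2+1)(|G|+1)}{\beta_0},\qquad \kappa=3h\tau'.$$
Then $\tau'\ge4K>1+\ln N$ and $\kappa=O(\ell^{5/2}L/\epsilon_0)$.

> **Algorithm 2: Fit$(x,\mathcal F)$**
>
> Set $D=[N]$, and perform $h$ phases as follows.
>
> 1. Set $A=D$ and then $D=\emptyset$. For $v\in A$, set $\mu_v=1/N$ and $\mathrm{use}_v=0$.
> 2. Give *stop* the score $2\tau'$, and give each $g\in G$ the score
> $$\sum_{v\in A}\Big(x_v\big(g(v)-g(v)^2\big)-\mu_v\big(e^{g(v)}-1\big)\Big).$$
> Draw an option with probability proportional to $\exp(\eta\cdot\mathrm{score})$. End the phase if it is *stop*, or if this is draw number $M^2+1$ of the phase.
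> 3. Otherwise let $g$ be the drawn function. For each $v\in A$, multiply $\mu_v$ by $e^{g(v)}$ and add $g(v)^2$ to $\mathrm{use}_v$. Move the bins with $\mathrm{use}_v>B$ from $A$ to $D$, and return to Step 2.
>
> Finally, set $\mu_v=0$ for $v\in D$, and output $\mu$.

**PROPOSITION 6.** *Fit satisfies the assumptions of Proposition 5(b). If $|x|\le M$, then with probability at least $1-\beta_0$ its $\epsilon_0$-DP version satisfies, for all $f\in\mathcal F$,*
$$|f(x)-f(\mu)|\le6\sqrt{\kappa\,(f^2(\mu)+\kappa)},\qquad f^2(\mu)\le3f^2(x)+4\kappa.\tag{5}$$

**PROOF.** We have $\alpha_v(g)=\eta(g(v)-g(v)^2)$ for $v\in A$. For other bins, and for *stop*, $\alpha_v=0$. Thus $|\alpha_v(g)|\le2\eta|g(v)|\le1/(2K)$. In every phase $\mathrm{use}_v\le B+1$, so $\sum_t\alpha_v(o_t)^2\le4\eta^2h(B+1)\le\epsilon_0/(2K)$.

By Proposition 5 and Fact 1, with probability at least $1-\beta_0$ the procedure is unchanged and every drawn score is within $\tau'$ of the largest. Assume this. Then every drawn $g$ has score at least $\tau'$, and when *stop* is drawn all scores are at most $3\tau'$.

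Consider a phase that begins with $m$ records in $A$, and the potential
$$\Psi=\sum_{v\in A}\Big(x_v\ln\frac{x_v}{\mu_v}-x_v+\mu_v\Big).$$
Its terms are nonnegative, so removing bins from $A$ cannot increase it. The multiplicative update with $g$ decreases it by exactly $\mathrm{score}(g)+\sum_{v\in A}x_vg(v)^2$.

If $m=0$, then initially $\Psi\le1<\tau'$, and the first draw is *stop*. If $m\ge1$, then initially $\Psi\le m\ln(NM)$, which has two consequences.

- At most $M\ln(NM)/\tau'\le M(1+\ln M)\le M^2$ functions can be drawn. The phase therefore ends with *stop*.
- Summing over the bins of the phase, $\sum_vx_v\,\mathrm{use}_v\le m\ln(NM)$. The bins moved to $D$ therefore hold at most $m/2$ records.

After $h$ phases, $D$ holds no records, and $\mu$ is set to zero there. The other bins are partitioned by the final sets $A$ of the phases. For any $g\in G$, add its $h$ final scores and use $e^t-1\le t+t^2$ for $|t|\le1$. This gives
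$$g(x)-g(\mu)\le g^2(x)+g^2(\mu)+\kappa.\tag{6}$$

Take $g=\pm f^2/2$ in (6). Since $f^4\le f^2$, we get $f^2(\mu)\le3f^2(x)+4\kappa$ and $f^2(x)\le3f^2(\mu)+4\kappa$. Put $E=f^2(\mu)+\kappa$. Then $f^2(x)+f^2(\mu)\le4E$ and $\kappa\le E\le8M\kappa$.

Now take $g=\pm tf$ with $t=2^{-j}$, which gives $|f(x)-f(\mu)|\le4tE+\kappa/t$. The number $t_*=\sqrt{\kappa/(4E)}$ lies in $[2^{-h-2},1/2]$, so some available $t$ lies in $[t_*,2t_*)$. For this $t$ the bound is at most $6\sqrt{\kappa E}$. □

The first bound in (5) can be computed from the output. This is what lets us publish error bars.

### 3.4 Constrained Inference: $\mathbf{H^a}$

Proposition 4 controls only an average over the queries. Because the error bars are public, we can keep the better half of the answers and build a new hierarchy for the other half. Constrained inference then combines all the answers into one histogram.

> **Algorithm 3: $\mathbf{H^a}(x,Q)$**
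>
> Set $P=Q$. While $P\neq\emptyset$, perform the following round, using the private versions from Proposition 5 in Steps 2 and 3.
>
> 1. Run Build$(x,P)$. For $q\in P$, put $C_q=(\sum_ic_i(q)^2)^{1/2}$ and $\lambda_q=1+\sqrt h\,C_q$.
> 2. Obtain noisy node counts $n_i$ by adding Gaussian noise of variance $\mathsf V$ to each $\phi_i(x)$.
> 3. Run Fit on the functions $f_q(v)=b_v(q)/\lambda_q$, $q\in P$, to obtain $\mu$.
> 4. For $q\in P$, put
> $$y_q=\sum_ic_i(q)\,n_i+\lambda_qf_q(\mu),\qquad \Delta_q=C_q\sqrt{2\mathsf V\ln\frac{4|Q|}{\beta_0}}+6\lambda_q\sqrt{\kappa\,(f_q^2(\mu)+\kappa)}.$$
> 5. Publish $(y_q,\Delta_q)$ for the $\lceil|P|/2\rceil$ queries with the smallest $\Delta_q$, and remove them from $P$.
>
> Publish a real vector $\hat x\ge0$ with $\sum_v\hat x_v\le M$ and $|q(\hat x)-y_q|\le\Delta_q$ for all $q\in Q$. If there is none, publish $\hat x=0$.

The last step is a linear program. To make its input rational, one may round $y_q$ to an integer and replace $\Delta_q$ by $\lceil\Delta_q\rceil+1$. Since $\Delta_q\ge1$, this affects only constants.

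**THEOREM 7.** *The method $\mathbf{H^a}$ is $\epsilon$-DP. On datasets with $|x|\le M$, it runs in time polynomial in $M$ and the size of the workload matrix, and with probability at least $1-\beta$ the following hold together.*

1. *For every $q\in Q$, $|y_q-q(x)|\le\Delta_q$ and $|q(\hat x)-q(x)|\le2\Delta_q$.*
2. *For every $p\in[2,\infty]$, $\ \|\Delta\|_p=O\big(\ell^{5+1/p}L\,\Gamma_p(x)/\epsilon\big)$.*

**PROOF.** By (1) and Cauchy–Schwarz, $|b_v(q)|\le\lambda_q$, so the input to Fit is valid. There are $R$ rounds. Each makes three $\epsilon_0$-DP calls, whose other inputs are determined by earlier outputs. The total budget is thus $\epsilon$. Every call makes polynomially many draws from explicit distributions.

Condition on the earlier rounds. Each of (2) and (5) fails with probability at most $\beta_0$. Step 2 is perturbed with probability at most $\beta_0/2$. When it is unperturbed, $\sum_ic_i(q)(n_i-\phi_i(x))$ is a centered Gaussian of variance $\mathsf VC_q^2$. Except with probability $\beta_0/2$, its absolute value is then at most the first term of $\Delta_q$ for every $q\in P$. The total failure probability is at most $3R\beta_0=\beta$. Assume that nothing fails.

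By (1), $q(x)=\sum_ic_i(q)\phi_i(x)+\lambda_qf_q(x)$. With (5), this gives $|y_q-q(x)|\le\Delta_q$. Hence $x$ is feasible for the linear program, and the first claim follows.

By the second inequality in (5),
$$\Delta_q^2=O\Big(\mathsf V\ell\,C_q^2+\kappa\sum_vx_vb_v(q)^2+\kappa^2(1+hC_q^2)\Big).$$
Average over $q\in P$. The average of $C_q^2$ is $\sum_i\|c_i\|^2$, and the average of $b_v(q)^2$ is $\|b_v\|^2$. So (2) gives
$$\frac1{|P|}\sum_{q\in P}\Delta_q^2=O\Big(\mathsf V\ell h^2+\frac{\kappa h^3L}{\epsilon_0}+\kappa^2h^3\Big)\,\Gamma(P,x)^2=O\Big(\frac{\ell^8L^2}{\epsilon_0^2}\Big)\,\Gamma(P,x)^2 .$$
A query published in this round has $\Delta_q^2$ at most twice this average. Therefore $\Delta_q=O(\ell^5L\,\Gamma(P,x)/\epsilon)$, which proves the second claim for $p=\infty$.

For finite $p$, the round publishes at most $|P|$ queries. By Definition 3, it contributes at most $(C\ell^5L\,\Gamma_p(x)/\epsilon)^p$ to $\|\Delta\|_p^p$, for an absolute constant $C$. Summing over the $R=O(\ell)$ rounds completes the proof. □

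## 4. COMPARING $\mathbf{H^a}$ WITH ALL OTHER METHODS

### 4.1 Near Instance Optimality

The next proposition is the reconstruction argument behind the lower bounds of [26, 28]. We include the proof because we need to know which datasets it uses.

**PROPOSITION 8.** *Let $P\subseteq Q$ and $T\subseteq\mathrm{supp}(x)$ be nonempty, let $p\in[2,\infty]$, and put $\gamma=(|P|/|Q|)^{1/p}\sqrt{|T|}\,\sigma(P,T)$. Then $\mathsf{sub}_p(x)\ge\gamma/10$. If $|T|\le\epsilon|x|$, then also $\mathsf{opt}_p(x)\ge\gamma/(20\epsilon)$.*

**PROOF.** Take $t=1$ for the first claim, and $t=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$ for the second. Choose $Y\subseteq T$ uniformly at random, and place $t$ records in each bin of $Y$. The resulting dataset is among those allowed by the respective benchmark.

Run an $(\epsilon,\epsilon/20)$-DP mechanism on it. Let $\mathrm{err}$ be the error vector, and $\mathrm{err}_P$ its restriction to $P$. Let $\hat Y\subseteq T$ be a subset whose exact answers on $P$ are nearest to the output. The triangle inequality gives
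$$t\,\sigma(P,T)\sqrt{|Y\triangle\hat Y|}\le2\|\mathrm{err}_P\|.$$

Changing one element of $Y$ changes $t\le1/\epsilon$ records. By group privacy, the two output distributions satisfy the inequalities of $(1,\delta')$-DP with $\delta'=e/20$. Any test between two such equally likely distributions errs with probability at least $(1-\delta')/(1+e)>1/5$. Hence
$$\mathbb E\sqrt{|Y\triangle\hat Y|}\ \ge\ \mathbb E\,|Y\triangle\hat Y|/\sqrt{|T|}\ \ge\ \sqrt{|T|}/5.$$
Since $p\ge2$, we have $\|\mathrm{err}\|_p\ge(|P|/|Q|)^{1/p}\|\mathrm{err}_P\|$. So $\mathbb E\|\mathrm{err}\|_p\ge t\gamma/10$ on average over $Y$, and hence for some $Y$. □

We can now state the main result.

**THEOREM 9.** *Let $Q$ be any workload with values in $[-1,1]$, let $\epsilon\le1$, and let $|x|\le M$. With probability at least $1-\beta$, all error bars published by $\mathbf{H^a}$ are valid, and for all $p\in[2,\infty]$ both $\|\Delta\|_p$ and $\|(q(\hat x)-q(x))_{q\in Q}\|_p$ are at most*
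$$O\big(\ell^{5+1/p}(\ell+\log N)\big)\cdot\Big(\min\Big\{\mathsf{opt}_p(x),\ \frac{\mathsf{sub}_p(x)}{\epsilon}\Big\}+\frac1\epsilon\Big).$$

**PROOF.** Proposition 8 gives $\Gamma_p(x)\le1+20\epsilon\,\mathsf{opt}_p(x)$ and $\Gamma_p(x)\le1+10\,\mathsf{sub}_p(x)$. Substitute these into Theorem 7. □

We make three observations. First, the error of $\hat x$ never exceeds $2M$, so taking $\beta=1/M$ gives the same bound for its expectation.

Second, for the maximum error of counting queries the additive term can be dropped, provided that $|x|\ge1/\epsilon$ and some query counts some record. To see this, apply Proposition 8 to that query and that record's bin.

Third, let $\mathrm{herdisc}(Q,x)$ be the hereditary discrepancy of the dataset itself:
$$\mathrm{herdisc}(Q,x)=\max_{T\subseteq\mathrm{supp}(x)}\ \min_{\chi\in\{\pm1\}^T}\ \max_{q\in Q}\Big|\sum_{v\in T}\chi_v\,q(v)\Big|.$$
Every signing satisfies $\|\sum_{v\in T}\chi_va_v\|\ge\sqrt{|T|}\,\sigma(P,T)$. Theorem 7 therefore bounds the maximum error of $\mathbf{H^a}$ by $O(\ell^5L)\cdot(1+\mathrm{herdisc}(Q,x))/\epsilon$.

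### 4.2 The Cost of Not Knowing the Data

A standard packing argument shows that some loss is necessary.

**PROPOSITION 10.** *Let $N\ge16$, and let $Q$ be a workload of counting queries that distinguishes every two bins. For every $\epsilon$-DP mechanism there is a dataset $x$, with $O(\log N/\epsilon)$ records and $\mathsf{opt}_\infty(x)\le1/\epsilon$, on which the maximum error is $\Omega(\log N/\epsilon)$ with probability at least $1/2$.*

**PROOF.** Let $t=\lceil\ln(N/2)/\epsilon\rceil-1$, and consider the $N$ datasets $te_v$. Each has $\mathsf{opt}_\infty\le1/\epsilon$, since one Laplace count of bin $v$ suffices.

The answer vectors of these datasets are at $\ell_\infty$ distance $t$ from each other, so the $N$ sets of outputs with error below $t/2$ are disjoint. Suppose that each set had probability at least $1/2$ on its own dataset. On the empty dataset, their probabilities would then sum to at least $Ne^{-\epsilon t}/2>1$, a contradiction. □

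Take the $\lceil\log_2N\rceil$ queries that read the bits of the bin index, with $M=t$ and constant $\epsilon$ and $\beta$. Then $\ell=O(\log\log N)$. For this workload, the factor in Theorem 9 is optimal up to powers of $\log\log N$.

## 5. THE EFFECT OF DIMENSIONALITY

We now let the records be points of $\mathbb R^d$. Each attribute is divided into $n\ge2$ consecutive intervals, so $N=n^d$, and $Q$ consists of all range queries. Since $|Q|\le n^{2d}$, we have $L=O(d\log n+\log(M/\beta))$.

### 5.1 Data-Independent Methods

Call a method *data-independent* if its error has the same distribution on all datasets. This includes the flat method, fixed hierarchies with linear constrained inference, the wavelet method [32], and the matrix mechanism [22].

**PROPOSITION 11.** *Every data-independent $(\epsilon,\epsilon/20)$-DP method has expected maximum error $\Omega((16/15)^{d/2}/\epsilon)$ on every dataset.*

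**PROOF.** Consider the $m=2^d$ bins in $\{1,2\}^d$, and let $P$ be the $3^d$ ranges contained in this cube. The inner product $\langle a_v,a_w\rangle$ has a factor $2/3$ for each coordinate where $v$ and $w$ agree, and a factor $1/3$ for each other coordinate. Proposition 3 applies with $r^2=(2/3)^d$ and $S=(5/4)^d$. It gives a set $T$ with $|T|\sigma(P,T)^2\ge2^{-14}(16/15)^d$.

Apply Proposition 8 to a dataset with at least $2^d/\epsilon$ records that occupies all these bins. The method has the stated error on some dataset, and therefore on all datasets. □

### 5.2 Data of Low Intrinsic Dimension

We use the factorization norm $\gamma_2(W)$. It is the minimum, over factorizations $W=EF$, of the largest Euclidean row norm of $E$ times the largest Euclidean column norm of $F$. The following properties are standard (see [24]).

**FACT 12.** *The norm $\gamma_2$ is subadditive, and it is submultiplicative under entrywise products. It does not increase when rows are multiplied by numbers in $[-1,1]$. For matrices placed side by side, $\gamma_2([W_1\cdots W_J])^2\le\sum_j\gamma_2(W_j)^2$.*

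**PROPOSITION 13.** *Suppose that $|x|\le M$, and that all but $m_0$ records lie on a union of $J\ge1$ affine subspaces of dimension at most $k$. With probability at least $1-\beta$, the method $\mathbf{H^a}$ answers all range queries with error*
$$O\Big(\frac{L^6}{\epsilon}\Big(\sqrt J\,\big(1+2d(h+1)\big)^k+\sqrt{m_0}\Big)\Big).$$
*The method is not given the subspaces, $J$, $k$ or $m_0$.*

**PROOF.** Fix $P\subseteq Q$ and $T\subseteq\mathrm{supp}(x)$, and let $W$ be the $P\times T$ query matrix. The sum of the singular values of $W$ is at least $|T|\sqrt{|P|}\,\sigma(P,T)$. For an optimal factorization, this sum is at most $\|E\|_F\|F\|_F\le\sqrt{|P||T|}\,\gamma_2(W)$. So $\sqrt{|T|}\,\sigma(P,T)\le\gamma_2(W)$, and by Theorem 7 it suffices to bound $\gamma_2(W)$.

Choose one record from each bin of $T$. Assign each chosen record to a subspace containing it, if there is one. Each of the at most $m_0$ other records gives a column with $\gamma_2\le1$. By Fact 12, it remains to show that the records assigned to one subspace give $\gamma_2\le(1+2d(h+1))^k$.

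Consider a query containing some of these records; the other rows are zero. Replace it by the bounding box of the records it contains. Then move each of the $2d$ sides outward by a small generic amount, without including any further record. The intersection with the subspace is now a polytope of full dimension in the subspace. No point of the subspace lies on more than $k$ of the side hyperplanes.

The Brianchon–Gram identity [4] states that the indicator of a convex polytope equals $\sum_{\mathcal G}(-1)^{\dim\mathcal G}\,\mathbf 1_{\mathrm{cone}(\mathcal G)}$. The sum is over all nonempty faces $\mathcal G$, including the polytope itself, and $\mathrm{cone}(\mathcal G)$ is defined by the inequalities that are tight on $\mathcal G$. Different faces have different sets of tight inequalities. Hence, on our records,
$$q(v)=\sum_{I\subseteq[2d],\ |I|\le k}s_{q,I}\prod_{i\in I}H_i(q,v),\qquad s_{q,I}\in\{0,\pm1\},$$
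where $H_i(q,v)$ indicates that the record chosen from bin $v$ satisfies the $i$th inequality of the adjusted box.

After the records are sorted by the relevant attribute, every row of $H_i$ indicates a prefix. A binary hierarchy on them has at most $h+1$ levels, and each prefix is a disjoint union of at most $h+1$ of its nodes. Thus $\gamma_2(H_i)\le h+1$. By Fact 12, the norm for this subspace is at most
$$\sum_{j\le k}\binom{2d}{j}(h+1)^j\le\big(1+2d(h+1)\big)^k.\qquad\square$$

For fixed $k$ and $J$ and no outliers, the error is polynomial in $d$, $\log n$ and $\log(M/\beta)$. On the same datasets, every data-independent method has maximum error exponential in $d$.

## 6. RELATED WORK

Hay et al. [18] introduced hierarchies with constrained inference, and Qardaji et al. [30] analyzed their parameters and their dependence on dimension. Recent lower bounds show that tree mechanisms have the optimal worst-case order of error in one dimension [3, 16]. Data-dependent methods include MWEM [14], DAWA [21] and PrivTree [33]. Theorem 9 gives an asymptotic answer to the problems of algorithm selection and publishable error bounds raised in [17].

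Muthukrishnan and Nikolov [26] connected private range counting with discrepancy. Nikolov, Talwar and Zhang [28] and Nikolov [27] gave efficient approximate-DP mechanisms with nearly optimal mean squared error for every workload and dataset size. The spectral lower bound, the use of restricted invertibility, and the division into a low-dimensional part and a remainder all come from this line of work. Błasiok et al. [5] adapt to the geometry of the workload, and Nikolov, Tang and Ullman [29] obtain factorization and discrepancy bounds for online queries. These guarantees concern the workload over the whole domain, while ours concerns only the bins that the private dataset occupies. Taking the worst case over datasets in Theorem 9 also addresses the maximum-error question left open in [27, 28], up to the additive term.

Benchmarks that depend on the dataset were studied by Asi and Duchi [2]. Benchmarks based on the dataset's own records appear in work on mean estimation and related tasks [6, 20], and Definition 2 follows their approach. For the Wasserstein distance, Feldman et al. [8] prove instance-optimality results and He [19] obtains rates in terms of intrinsic dimension. We know of no earlier efficient mechanism with a guarantee like Theorem 9 for general workloads.

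Build is a private, multi-level form of greedy column selection [1]. Its privacy analysis uses the charging argument for private set cover [13], with the subsampling step of Ghazi et al. [12]. Fit combines multiplicative weights [14, 15] with individual privacy accounting [9]. Its closest predecessor is PREM [11], which obtains relative-error guarantees with polylogarithmic additive terms under approximate privacy.

Fitzsimons [10] achieved the square-root error rate under pure privacy, using selection-only multiplicative weights and a sampling inequality for likelihoods. Zou [34] achieved it efficiently by perturbing each input coordinate with small probability. We take the selection-only design and the rare perturbation from these papers, and Proposition 5(a) is a variant of Zou's smoothing principle. That principle requires a uniform curvature bound on the log-likelihood. Proposition 5(b) charges a bin only for the options actually drawn, which is what Fit needs. Finally, signed decompositions of polytopes were used in discrepancy theory by Matoušek [23].

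## 7. CONCLUSION

We showed that a privately learned hierarchy, followed by constrained inference, is nearly instance-optimal for every workload of bounded linear queries, in the sense of Theorem 9. It runs in polynomial time, satisfies pure differential privacy, and certifies its own accuracy. For range queries, it avoids error exponential in the number of attributes when the records lie on a few affine subspaces of fixed dimension.

The results are asymptotic, and we have not evaluated the method experimentally. The logarithmic factors are large, so our bound does not improve on a tuned tree for one-dimensional data. The running time is polynomial in the number of bins, which is $n^d$ in $d$ dimensions. The comparison with $\mathsf{sub}_p$ loses a factor $1/\epsilon$, although the comparison with $\mathsf{opt}_p$ does not. Reducing these costs remains open.
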